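# Online Learning for Min Sum Set Cover and Pandora's Box without Relaxations

Claude

*Autonomous unpublished manuscript*

In online Pandora's Box, a learner repeatedly searches $n$ boxes whose values are set by an adversary, paying for the boxes it opens and the values it selects. Gergatsouli and Tzamos showed that an efficient learner can compete with the best fixed search order, even with bandit feedback. Their factors are $9.22$ for selecting one box, $4$ for Min Sum Set Cover, $O(1)$ for selecting $k$ boxes, and $O(\log k)$ for selecting a matroid basis.

We give a short, self-contained proof of all these statements, with $6$ in place of $9.22$. It needs no linear or convex program, no reduction to ski rental and no Chernoff bound. Its only learning tool is multiplicative weights over the $n$ boxes.

## 1 Introduction

Weitzman's Pandora's Box problem [Wei79] models search with costly inspection. Each of $n$ boxes hides a value, opening a box costs one unit, and we want to minimize the number of boxes opened plus the value selected. When all values are $0$ or $\infty$, this is Min Sum Set Cover (MSSC). In more general versions we must select $k$ boxes, or a basis of a matroid.

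Gergatsouli and Tzamos [GT22] studied the version in which $T$ adversarial value vectors arrive one at a time. They relax each round to a linear program, run online convex optimization over doubly stochastic matrices, round the matrix to an order, and decide when to stop by ski rental. Most of the difficulty lies in the rounding, which is analyzed separately for each constraint.

We avoid these steps by having the search offer a price that rises with time. For one box, the search is as follows.

> In phase $b=1,2,\dots$, draw two boxes from a distribution $p_b$, and stop at the first whose value is at most $b$.

Each $p_b$ is learned across rounds, with a successful draw earning $b$. Suppose that the benchmark pays $B$ and we stop in phase $\beta$. In a phase $b\ge B$, a uniform draw from the benchmark's first $b$ boxes would earn at least $1$ in expectation. Such draws would earn at least $2(\beta-B)$ in total, whereas ours earn only $\beta$. The learners have no regret, so on average $2(\beta-B)\le\beta$, up to a small error. Hence our cost, which is at most $3\beta$, averages at most about $6B$.

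### 1.1 Our Results

We turn this calculation into a general statement (Theorem 3.1) and apply it to two searches. This gives efficient algorithms that are

- $6$-approximate no regret for **one box**, and $4$-approximate no regret for **MSSC**;
- $76$-approximate no regret for **$k$ boxes**;
- $(15+12\ln k)$-approximate no regret for **a basis of a rank $k$ matroid**.

The guarantees hold with **full information** (Section 3) and with **bandit feedback** (Section 4). They contain the main result of [GT22], stated there as Corollaries 3.3.1 and 4.2.1 and Remark 3.3.1. We do not revisit that paper's separate constants for the weaker, non-adaptive benchmark.

For each factor $\alpha$ above, the average regret is bounded as follows.

| Factor | Full information | Bandit |
|---|---|---|
| $\alpha$ | $2\alpha n\,(n/T)^{1/2}$ | $2\alpha n\,(n/T)^{1/3}$ |
| $4\alpha/3$ | $6\alpha n\,(n/T)$ | $6\alpha n\,(n/T)^{1/2}$ |

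The first row has the same dependence on $T$ as [GT22]. The second is faster, and its factor for one box is $8$, still below $9.22$. The rates printed in [GT22] have a smaller power of $n$. Appendix B shows that no algorithm attains those rates for all $n$ and $T$, and that our powers of $n$ are necessary for one box.

### 1.2 Comparison with Previous Work

For one box, the shortest earlier route we know replaces the rounding in [GT22] with that of Bansal, Huang and Zhu [BHZ25, Section 3]. It still needs the relaxation, online convex optimization, a tail estimate for the rounding, and ski rental. A longer analysis in [BHZ25] reaches the optimal factor $4$ for the stochastic problem, a constant we do not match. Gergatsouli and Tzamos [GT23] avoid linear programming for one box, but compute their thresholds from a distribution that is known or sampled in advance.

For $k$ boxes and for matroids, the only earlier proofs we know use the roundings of Chawla et al. [CGT+20]. These involve programs with exponentially many constraints, together with a Chernoff bound or a lemma on the growth of rank under sampling. Lemmas 3.2 and 3.3 replace those arguments entirely.

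Many of our ingredients are borrowed.

- Running one experts algorithm per position is due to Streeter and Golovin [SG08], who already obtained the factor $4$ for online MSSC. Guillory and Bilmes [GB11] extended this to submodular cover, dividing rewards by the remaining requirement as in Azar and Gamzu [AG11]. These are the algorithms closest to ours. Their objective has no values.
- Comparing greedy at each time with the optimum at a proportionally earlier time, and bounding greedy's total score by a harmonic sum, appears in [INZ16, ACN22].
- Accepting a value once it is comparable to the elapsed time is the break-even rule of ski rental, and the balanced stopping rule of [BHZ25].
- For $k$ boxes, we follow Bansal, Gupta and Krishnaswamy [BGK10] in doubling the budget, sampling independently, and setting aside the boxes sampled with certainty. Our reward vector plays the role of their knapsack-cover inequality. Reweighting after a failed sample is familiar from [BG95].

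What we add is a choice of prices and rewards under which one inequality controls the order, the stopping time and the selected values, for all three constraints.

### 1.3 Related Work

Feige, Lovász and Tetali [FLT04] showed that greedy is a $4$-approximation for MSSC and that any smaller constant is NP-hard to achieve. For generalized MSSC, which has larger covering requirements but no values, LP rounding gives constant factors [BGK10, BBFT21], most recently $4$ [SXZ27]. Fotakis et al. [FLPS20] treat its online version by gradient descent and rounding.

## 2 Preliminaries

The **average $\alpha$-approximate regret** of an algorithm $\mathcal A$ is

$$\alpha\text{-Regret}(\mathcal A,T)=\frac1T\sum_{t=1}^T\big(\mathbb E[\mathcal A(t)]-\alpha\,\mathrm{OPT}(t)\big),$$

where $\mathcal A(t)$ and $\mathrm{OPT}(t)$ are the costs of the algorithm and the benchmark in round $t$. The algorithm is **$\alpha$-approximate no regret** if this is at most $o(1)$ as $T\to\infty$. As in [GT22], the adversary is oblivious and $T$ is known. For a vector $g$ and a set $S$, write $g(S)=\sum_{i\in S}g_i$. Also write $x_+=\max(x,0)$.

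### 2.1 Problem Definitions

The boxes are $[n]=\{1,\dots,n\}$. The *feasible sets* are the singletons, the sets of size $k$, or the bases of a rank $k$ matroid given by an independence oracle. A *scenario* is a vector $c\in[0,\infty]^n$.

Let $v(S)$ be the least value $c(F)$ of a feasible set $F\subseteq S$, or $\infty$ if there is none. We assume only that $v([n])<\infty$. In each round the algorithm opens boxes one by one and then selects a feasible set $F$ of opened boxes. It pays $c(F)$ plus the number of distinct boxes opened.

**The benchmark.** Fix an order of the boxes, and let $S_j$ consist of its first $j$ boxes. With $v_t$ denoting $v$ in round $t$, set

$$\mathrm{OPT}(t)=\min_{j\in[n]}\big(j+v_t(S_j)\big).$$

No stopping rule for this order pays less, even one that knows the scenario. Our bounds hold for every order, and therefore against the best *partially-adaptive* strategy in hindsight.

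We assume $T\ge n$. Otherwise, opening every box gives average regret at most $n$, which meets all four bounds in the table.

### 2.2 Two Elementary Facts

A *learner* with rate $\varepsilon\in(0,1]$ keeps a weight $w_i$ for each box, initially $1$, and proposes the distribution $p$ proportional to $w$. On receiving a reward vector $g\in[0,1]^n$, it multiplies each $w_i$ by $1+\varepsilon g_i$. We use the following form of the standard guarantee (see [AHK12]), proved in Appendix A.

**Lemma 2.1.** *Let $p^t$ be the proposal made before the reward $g^t$ is received. For every sequence of rewards and every nonempty $S\subseteq[n]$,*

$$\sum_t g^t(S)\le(1+\varepsilon)\,|S|\sum_t\langle p^t,g^t\rangle+\frac n\varepsilon .$$

**Lemma 2.2.** *Let $b>0$, let $r\ge1$ be an integer, and put $h=\lceil r/2\rceil$. If $|J|\ge r$ and $c(J)\le b$, then at least $h$ boxes of $J$ have value at most $b/h$.*

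*Proof.* At most $h-1$ of them have a larger value, and $r-(h-1)\ge h$. ∎

## 3 Full Information Setting

In this section the scenario is revealed at the end of each round. We first state what is needed from the search within a round.

A *phased search* has a set of *budgets* in $[n]$, including $1$ and $n$. It runs one phase per budget, in increasing order, until it stops. Phase $b<n$ chooses boxes using a given distribution $p_b$. Phase $n$ opens everything and selects a cheapest feasible set.

Let $\beta$ be the budget of the last phase run, and let $b^+$ be the budget following $b$. **Sums over $b$ range over the budgets below $n$.** For each such $b$, the search also specifies a reward $g_b\in[0,1]^n$, computable from the run and the scenario. Phases that are not run have reward zero.

**Definition 1.** Let $\rho,\kappa\ge1$. A phased search is *$(\rho,\kappa)$-good* if there is a budget in $[x,\rho x]$ for every $x\in[n]$, and the following hold for all scenarios and all distributions $p_b$.

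1. **Cover.** If $b<\beta$ and $v(S)\le b$, then $g_b(S)\ge1$.
2. **Charge.** $\mathbb E\sum_b(b^+-b)\,b\,\langle p_b,g_b\rangle\le\frac12\mathbb E[\beta]$.
3. **Cost.** The expected cost is at most $\kappa\,\mathbb E[\beta]+(v([n])-n)_+$.

The online algorithm $\mathcal A$ keeps one learner for each budget $b<n$. In each round it runs the search with the learners' proposals and then gives $g_b$ to learner $b$.

**Theorem 3.1.** *Suppose the search is $(\rho,\kappa)$-good, and let $\alpha=2\rho\kappa$. With $\varepsilon=\sqrt{n/T}$ and $\varepsilon=1/4$, respectively,*

$$\alpha\text{-Regret}(\mathcal A,T)\le2\alpha n\sqrt{n/T},\qquad \tfrac{4\alpha}3\text{-Regret}(\mathcal A,T)\le 6\alpha n^2/T.$$

*Proof.* Let $B_t=\min(\lfloor\mathrm{OPT}(t)\rfloor,n)$, and put $B=\sum_tB_t$ and $L=\sum_t\mathbb E[\beta_t]$.

Write $\mathrm{OPT}(t)=j+v_t(S_j)$. Since $j$ is a positive integer, $\lfloor\mathrm{OPT}(t)\rfloor$ is at least $j$ and at least $v_t(S_j)$. Hence $v_t(S_b)\le b$ whenever $B_t\le b<n$. By Cover and telescoping,

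$$\sum_b(b^+-b)\,g_b^t(S_b)\ \ge\sum_{b:\,B_t\le b<\beta_t}(b^+-b)\ \ge\ \beta_t-\rho B_t .$$

Apply Lemma 2.1 to learner $b$ and the set $S_b$, which has size $b$. Add these inequalities with weights $b^+-b$, whose sum is $n-1$. Taking expectations, and using Charge in each round conditionally on the past, gives

$$L-\rho B\le\frac{1+\varepsilon}2L+\frac{n^2}\varepsilon,\qquad\text{that is,}\qquad(1-\varepsilon)L\le2\rho B+\frac{2n^2}\varepsilon. \tag{1}$$

Next, $(v_t([n])-n)_+\le\mathrm{OPT}(t)-B_t$. By Cost, the total expected cost is therefore at most $\kappa L+\sum_t(\mathrm{OPT}(t)-B_t)$. The terms of this sum are nonnegative, so for every $\lambda\ge1$,

$$T\cdot\lambda\text{-Regret}(\mathcal A,T)\le\kappa L-\lambda B. \tag{2}$$

For $\lambda=\alpha$, inequality (1) and $L\le nT$ bound the right side by $\kappa(\varepsilon nT+2n^2/\varepsilon)$. This equals $3\kappa n\sqrt{nT}$ when $\varepsilon=\sqrt{n/T}$. For $\lambda=4\alpha/3$ and $\varepsilon=1/4$, inequality (1) bounds it by $\frac{32}3\kappa n^2$. Both claims follow because $\kappa\le\alpha/2$. ∎

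### 3.1 Application to One Box, MSSC and Matroids

Selecting one box is a rank $1$ matroid constraint, so one search covers all three problems. Set

$$\Lambda=\sum_{r=1}^k\frac1{\lceil r/2\rceil},\qquad m=\lceil2\Lambda\rceil .$$

Then $m=2$ for $k=1$, and $2\le m\le5+4\ln k$ in general.

> **Algorithm 1.** The budgets are $1,2,\dots,n$. Start with $I=\emptyset$. In phase $b<n$, repeat the following $m$ times.
>
> 1. Let $r=k-|I|$ and $h=\lceil r/2\rceil$. Call $i\notin I$ *acceptable* if $I\cup\{i\}$ is independent and $c_i$ is at most the *price* $b/h$.
> 2. Draw a box from $p_b$ and open it. If it is acceptable, add it to $I$.
> 3. If $|I|=k$, select $I$ and stop.

For each draw $d$, let $a_d$ be the vector equal to $1/h$ on the boxes acceptable just before the draw, and $0$ elsewhere. The reward is $g_b=\frac1m\sum_d a_d$, summed over the draws made in phase $b$.

**Lemma 3.2.** *Algorithm 1 is $(1,3m/2)$-good. On MSSC scenarios it is $(1,2)$-good.*

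*Proof.* **Cover.** Let $F\subseteq S$ be a basis with $c(F)\le b$. At any draw of phase $b$, the set $I$ extends to a basis by adding $r$ boxes of $F$. By Lemma 2.2, at least $h$ of these are acceptable, so $a_d(S)\ge1$. A phase $b<\beta$ makes all $m$ draws, so $g_b(S)\ge1$.

**Charge.** Let $P$ be the sum of the prices at which boxes join $I$. At most one box joins for each value of $r$, and it does so in a phase $b\le\beta$. Thus

$$P\le\beta\Lambda\le m\beta/2.$$

Given the history, a draw $d$ in phase $b$ contributes $b\langle p_b,a_d\rangle$ to $P$ in expectation. Hence $\mathbb E\sum_b b\langle p_b,g_b\rangle=\mathbb E[P]/m\le\mathbb E[\beta]/2$, as required since $b^+-b=1$.

**Cost.** If $\beta<n$, the cost is at most $m\beta+P\le3m\beta/2$. If $\beta=n$, it is $n+v([n])\le2\beta+(v([n])-n)_+$. For MSSC we have $m=2$ and the selected value is $0$, so the cost is at most $2\beta$ in both cases. ∎

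### 3.2 Application to $k$ Boxes

When any $k$ boxes are feasible, we avoid the harmonic sum by trying to collect all the missing boxes at once.

> **Algorithm 2.** The budgets are $n$ and the powers of two $1,2,4,\dots$ below $n$. In phase $b<n$:
>
> 1. Sample each box $i$ independently with probability $q_i=\min(1,8b\,p_b(i))$, and open the sampled boxes.
> 2. If some $k$ opened boxes have total value at most $3b$, select the cheapest $k$ and stop.

To define the reward of phase $b$, let $H=\{i:q_i=1\}$. Let $I$ be a largest subset of $H$ with $c(I)\le b$, found by taking the cheapest boxes first, and put $r=k-|I|$. If $r\le0$, the phase is certain to stop, and we set $g_b=0$. Otherwise let

$$h=\lceil r/2\rceil,\qquad C=\{i\notin H:c_i\le b/h\}.$$

The reward is $g_b=\mathbf 1_C/h$ if $\beta>b$, and zero otherwise.

**Lemma 3.3.** *Algorithm 2 is $(2,19)$-good.*

*Proof.* The budgets satisfy the condition for $\rho=2$, and $b^+-b\le b$. Summing a geometric series gives

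$$\sum_b b\Pr[\beta\ge b]\le2\,\mathbb E[\beta]. \tag{3}$$

**Cover.** Let $b<\beta$, so that $r\ge1$. Let $F\subseteq S$ have size $k$ and $c(F)\le b$. By the choice of $I$ we have $|F\cap H|\le|I|$, so $|F\setminus H|\ge r$. Lemma 2.2 gives $|F\cap C|\ge h$, and hence $g_b(S)\ge1$.

**Charge.** Fix $b$ with $r\ge1$, and condition on reaching phase $b$. Let $Y_i$ indicate that box $i$ is sampled in this phase. Put $N=\sum_{i\in C}Y_i$ and $\mu=\sum_{i\in C}q_i=8b\,p_b(C)$. Since $Y_i$ is independent of $N-Y_i$,

$$\mu\Pr[N<r]\le\sum_{i\in C}q_i\Pr[N-Y_i<r]=\sum_{i\in C}\Pr[Y_i=1,\ N\le r]=\mathbb E\big[N\,\mathbf 1\{N\le r\}\big]\le r.$$

If $N\ge r$, then $I$ and $r$ sampled boxes of $C$ form $k$ opened boxes of total value at most $b+rb/h\le3b$, and the search stops. Therefore

$$\mathbb E\big[b\langle p_b,g_b\rangle\ \big|\ \beta\ge b\big]\le\frac{\mu}{8h}\Pr[N<r]\le\frac r{8h}\le\frac14 .$$

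Multiply by $(b^+-b)\Pr[\beta\ge b]$, sum over $b$, and apply (3).

**Cost.** A phase $b<n$, if reached, samples at most $8b$ boxes in expectation. By (3), these phases together open at most $16\,\mathbb E[\beta]$ boxes in expectation. The remaining cost is at most $3\beta$ if $\beta<n$, and at most $n+v([n])\le2\beta+(v([n])-n)_+$ if $\beta=n$. ∎

Both searches, with their rewards and updates, use polynomially many arithmetic operations and oracle calls per round. Both are partially adaptive, because all their samples can be drawn before any box is opened. Theorem 3.1 now gives the first half of the result.

**Corollary 3.3.1 (full information).** *Against the partially-adaptive benchmark, there are efficient $\alpha$-approximate no-regret algorithms with*

- *$\alpha=6$ for one box, and $\alpha=4$ for MSSC;*
- *$\alpha=76$ for $k$ boxes;*
- *$\alpha=3m\le15+12\ln k$ for a matroid basis.*

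## 4 Bandit Setting

Now the algorithm sees only the values of the boxes it opens. The search itself needs nothing more, but the rewards do. As in [GT22], we occasionally open all the boxes. We decide when by independent coin flips, as in label-efficient prediction [CLS05] and in [SG08].

In each round, algorithm $\mathcal A_\gamma$ runs the search as before. Then, with probability $\gamma$, it opens the remaining boxes and gives the learners their rewards. Otherwise it leaves the learners unchanged.

**Theorem 4.1.** *Suppose the search is $(\rho,\kappa)$-good, and let $\alpha=2\rho\kappa$. With $\varepsilon=\gamma=(n/T)^{1/3}$, and with $\varepsilon=1/4$, $\gamma=\sqrt{n/T}$, respectively,*

$$\alpha\text{-Regret}(\mathcal A_\gamma,T)\le2\alpha n(n/T)^{1/3},\qquad\tfrac{4\alpha}3\text{-Regret}(\mathcal A_\gamma,T)\le6\alpha n\sqrt{n/T}.$$

*Proof.* Let $X_t\in\{0,1\}$ be the coin of round $t$. Learner $b$ effectively receives the reward $X_tg_b^t$, and $X_t$ is independent of $(p_b^t,g_b^t)$. Apply Lemma 2.1 to these rewards, take expectations and divide by $\gamma$:

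$$\mathbb E\sum_tg_b^t(S_b)\le(1+\varepsilon)\,b\;\mathbb E\sum_t\langle p_b^t,g_b^t\rangle+\frac n{\varepsilon\gamma}.$$

The proof of Theorem 3.1 therefore applies with two changes. The last term of (1) becomes $2n^2/(\varepsilon\gamma)$, and the extra openings add at most $\gamma nT$ to the right side of (2).

For the first choice of parameters, the average $\alpha$-approximate regret is at most

$$\kappa\Big(\varepsilon n+\frac{2n^2}{\varepsilon\gamma T}\Big)+\gamma n=(3\kappa+1)\,n(n/T)^{1/3}.$$

For the second, the average $\frac{4\alpha}3$-approximate regret is at most

$$\frac{32\kappa n^2}{3\gamma T}+\gamma n=\Big(\frac{32\kappa}3+1\Big)n\sqrt{n/T}.$$

The claims follow from $1\le\kappa\le\alpha/2$. ∎

Lemmas 3.2 and 3.3 give the second half of the result.

**Corollary 4.1.1 (bandit).** *All the guarantees of Corollary 3.3.1 hold with bandit feedback, with the same factors.*

## A Proofs from Section 2

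*Proof of Lemma 2.1.* Let $s=|S|$ and $G=\sum_t\langle p^t,g^t\rangle$. Round $t$ multiplies the total weight by $1+\varepsilon\langle p^t,g^t\rangle$, so the final weights $w_i$ sum to at most $ne^{\varepsilon G}$. For $x\in[0,1]$ we have $\ln(1+\varepsilon x)\ge\varepsilon x/(1+\varepsilon)$. Together with concavity of the logarithm, this gives

$$\frac\varepsilon{1+\varepsilon}\sum_tg^t(S)\le\sum_{i\in S}\ln w_i\le s\ln\frac{ne^{\varepsilon G}}s\le\varepsilon sG+\frac ne,$$

where the last step uses $\ln y\le y/e$ with $y=n/s$. Multiply by $(1+\varepsilon)/\varepsilon$ and use $1+\varepsilon\le e$. ∎

## B The Dependence on $n$

This appendix concerns only the comparison of rates in Section 1.1.

**Proposition B.1.** *Let $\alpha\ge1$ and $T=n$. For selecting one box, even with full information, every algorithm has average $\alpha$-approximate regret at least $\frac14\lfloor n/(4\alpha)\rfloor-\alpha$ on some sequence of scenarios.*

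*Proof.* Let $s=\lfloor n/(4\alpha)\rfloor$. In each of the first $s$ rounds, an independent, uniformly random box has value $0$ and all others have value $n$ (or $\infty$, for MSSC). In the remaining rounds all values are $0$.

In one of the first $s$ rounds, stopping without the zero costs more than opening everything. So any algorithm pays at least $(n+1)/2$ in expectation. An order that starts with the at most $s$ chosen boxes pays at most $s$. Each such round thus contributes at least $n/2-\alpha s\ge n/4$ to the total regret, and every other round contributes at least $-\alpha$. Divide by $T=n$, and fix a sequence on which the regret is at least its mean. ∎

For constant $\alpha$, a regret bound $C(n)\,T^{-a}$ valid for all $T\ge n$ therefore needs $C(n)=\Omega(n^{1+a})$. All four of our bounds have this order. At $T=n$, the expressions in Theorems 3.3 and 4.1 of [GT22], with that paper's Lipschitz constant $n$, are $O(\sqrt{n\log n})$ and $O((n\log n)^{2/3})$. Both are $o(n)$, so their dependence on $n$ must be increased. This does not affect the approximate no-regret statements of [GT22], which are proved above.
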